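# A Short Proof That the Singular Value Tree Automaton Can Be Computed Efficiently

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rabusseau, Balle and Cohen showed that the singular value decomposition of the infinite Hankel matrix of a strongly convergent weighted tree automaton can be computed by an exponentially convergent iteration. We give a short, elementary proof. The existence of the decomposition and the convergence rates of both Gram matrices all follow from one scalar inequality for the tails of a series indexed by contexts. The bounds hold from the first iteration, under a weaker hypothesis that is also necessary. We also give a short proof of their truncation guarantee, by showing that the squared $\ell_2$ error is at most the sum of the squares of the discarded singular values.

## 1 Introduction

Weighted tree automata (WTA) include the probabilistic grammars used in natural language parsing, and the cost of running one grows with its number of states. Rabusseau, Balle and Cohen (2015) proposed to reduce this number by putting the automaton in a canonical form, the singular value tree automaton (SVTA), and deleting its least significant states. Their main result is that this form, which encodes the singular value decomposition (SVD) of an infinite Hankel matrix, can be obtained from a fixed-point iteration whose error decays exponentially. It consists of Theorems 3–5 and Lemma 1 of the arXiv version, whose numbering we use. In this paper we give a simpler proof, for the same algorithms.

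The original proof has four analytic steps. The theory of compact operators gives the SVD. An eigenvector argument shows that the Jacobian of the iteration has spectral radius below one. Ostrowski's theorem then gives a rate for the first Gram matrix, and a perturbation bound for matrix inverses transfers it to the second. We replace all four by an inequality $r_k\le\kappa\,(r_k-r_{k+1})$ between the tails of a convergent series. The error in each Gram matrix is a sum over the trees or contexts that the algorithm has not yet reached, and these tails bound it directly.

Several ingredients come from earlier work. From Rabusseau et al. (2015) we keep the use of minimality to choose bases of trees and contexts, and the expansion of iterates and matrix powers as sums over trees and contexts. Their construction extends the one for strings by Balle et al. (2015, 2019), and its final linear algebra step is the balancing transformation of control theory (Laub et al., 1987). That square summability forces exponential decay in a semigroup is an idea of Datko (1970) and, in discrete time, Zabczyk (1974). Our tail inequality applies it to contexts. The truncation bound is a tree version of the string bound of Balle et al. (2019), and we prove it with the product-of-projections argument used for the hierarchical SVD of tensors (Grasedyck, 2010).

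The later journal treatment by Balle and Rabusseau (2022) studies both fixed-point iteration and Newton's method. Its full text was not available to us. Our detailed comparison is therefore with the 2015 proof, and we claim no priority over the journal version for the refinements of the statements.

Section 2 recalls the definitions, Section 3 states the main theorem, and Section 4 treats truncation. The main proofs are in the appendices. The only result on automata that we quote is the classical Theorem 1.

### 1.1 Notation

For a vector, matrix, tensor or function, $\|\cdot\|$ is the square root of the sum of the squares of its entries. Thus $\|MN\|\le\|M\|\|N\|$, and $\|M\otimes M\|=\|M\|^2$ for the Kronecker product. The map $\mathrm{vec}$ stacks the columns of a matrix, so $\mathrm{vec}(vv^\top)=v\otimes v$.

For $\mathcal T\in\mathbb R^{n\times n\times n}$, the vector $\mathcal T(I,u,v)$ has $i$th entry $\sum_{j,k}\mathcal T(i,j,k)u(j)v(k)$. Its matrices as a linear function of $u$ and of $v$ are $\mathcal T(I,I,v)$ and $\mathcal T(I,u,I)$. By Cauchy–Schwarz, their norms are at most $\|\mathcal T\|\|v\|$ and $\|\mathcal T\|\|u\|$. The tensor $\mathcal T^\otimes=\mathcal T\otimes\mathcal T$ is determined by
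$$\mathcal T^\otimes(I,u\otimes u',v\otimes v')=\mathcal T(I,u,v)\otimes\mathcal T(I,u',v').\tag{1}$$

## 2 Tree Automata and the SVD of Their Hankel Matrices

This section introduces the canonical form to be computed and the hypothesis under which we work.

### 2.1 Weighted Tree Automata

Fix a finite alphabet $\Sigma$. A *tree* is a letter $\sigma\in\Sigma$ or an ordered pair $(t_1,t_2)$ of trees, and $\mathfrak T$ is the set of trees. We write $|t|$ for the number of nodes of $t$, $\mathrm{size}(t)$ for the number of internal nodes, and $\mathrm{depth}(t)$ for the largest distance from the root to a leaf.

A *context* is a tree in which exactly one leaf carries a new symbol $*$, called the gap, and $\mathfrak C$ is the set of contexts. The distance from the root of $c$ to its gap is $\mathrm{drop}(c)$. Filling the gap with a tree or a context gives $c[t]$ or $c[c']$. We call $(*,t)$ and $(t,*)$ the *elementary* contexts with *side tree* $t$. Following the path to the gap writes each context of drop $j$ uniquely as a composition $e_1[e_2[\cdots e_j]]$ of elementary contexts. Its side trees are those of the $e_i$.

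A WTA with $n$ states is a tuple $A=\langle\alpha,\mathcal T,\{\omega_\sigma\}_{\sigma\in\Sigma}\rangle$ with $\alpha,\omega_\sigma\in\mathbb R^n$ and $\mathcal T\in\mathbb R^{n\times n\times n}$. It computes $f(t)=\alpha^\top\omega(t)$, where
$$\omega(\sigma)=\omega_\sigma,\qquad \omega((t_1,t_2))=\mathcal T(I,\omega(t_1),\omega(t_2)).$$
It is *minimal* if no WTA with fewer states computes $f$. We exclude the trivial case $f=0$.

Contexts act on $\mathbb R^n$ through the matrices
$$\Xi(*)=I,\qquad \Xi((c,t))=\mathcal T(I,I,\omega(t))\,\Xi(c),\qquad \Xi((t,c))=\mathcal T(I,\omega(t),I)\,\Xi(c).$$
Induction on the drop gives
$$\omega(c[t])=\Xi(c)\,\omega(t),\qquad \Xi(c[c'])=\Xi(c)\,\Xi(c').\tag{2}$$
We put $\alpha(c)^\top=\alpha^\top\Xi(c)$. The *Hankel matrix* $H_f\in\mathbb R^{\mathfrak C\times\mathfrak T}$ has entries $H_f(c,t)=f(c[t])$.

**Theorem 1** (Bozapalidis and Louscou-Bozapalidou, 1983). *A minimal WTA computing $f$ has $\operatorname{rank}(H_f)$ states.*

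### 2.2 Rank Factorizations and Gram Matrices

Let $P$ have rows $\alpha(c)^\top$ and let $S$ have columns $\omega(t)$. Then $H_f=PS$ by (2). If $A$ is minimal, Theorem 1 forces both factors to have rank $n$. Hence the vectors $\alpha(c)$ span $\mathbb R^n$, and so do the vectors $\omega(t)$. The *Gram matrices*
$$G_{\mathfrak C}=P^\top P=\sum_{c}\alpha(c)\alpha(c)^\top,\qquad G_{\mathfrak T}=SS^\top=\sum_t\omega(t)\omega(t)^\top$$
are then positive definite whenever these series converge.

For an invertible matrix $Q$, the *conjugate* $A^Q$ has initial vector $Q^\top\alpha$, terminal vectors $Q^{-1}\omega_\sigma$, and transition map $(u,v)\mapsto Q^{-1}\mathcal T(I,Qu,Qv)$. This change of basis replaces $\omega(t)$ by $Q^{-1}\omega(t)$ and $\Xi(c)$ by $Q^{-1}\Xi(c)Q$. So $A^Q$ computes $f$, with factors $PQ$ and $Q^{-1}S$.

### 2.3 The Singular Value Tree Automaton

An SVD of the rank $n$ matrix $H_f$ is a factorization $H_f=UDV^\top$ with $U^\top U=V^\top V=I$ and $D=\operatorname{diag}(\mathfrak s_1,\dots,\mathfrak s_n)$, where $\mathfrak s_1\ge\dots\ge\mathfrak s_n>0$. An *SVTA* for $f$ is a WTA whose factors are $P=UD^{1/2}$ and $S=D^{1/2}V^\top$.

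If an SVD exists, each column of $H_f$ is a linear combination of the $n$ columns of $U$. Therefore
$$\sum_{c\in\mathfrak C}f(c[t])^2<\infty\quad\text{for every }t\in\mathfrak T.\tag{C}$$
This necessary condition will be our only analytic hypothesis. Rabusseau et al. assume that $f$ is *strongly convergent*, meaning $\sum_t|t|\,|f(t)|<\infty$. That implies (C). Indeed, such an $f$ is bounded, and a tree $t'$ can be written as $c[t]$ in at most $|t'|$ ways, so the sum in (C) is at most $\sum_{t'}|t'|f(t')^2<\infty$.

## 3 Computing the SVTA

We begin with the standard reduction of the SVD to the Gram matrices.

**Lemma 1.** *Let $A$ be minimal, with convergent Gram matrices $G_{\mathfrak C}=LL^\top$ and $G_{\mathfrak T}=RR^\top$, where $L,R\in\mathbb R^{n\times n}$. Let $L^\top R=\tilde UD\tilde V^\top$ be an SVD, and put $Q=L^{-\top}\tilde UD^{1/2}$. Then $H_f$ has an SVD with diagonal factor $D$, and $A^Q$ is an SVTA.*

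*Proof.* The Gram matrices are positive definite, so $L$, $R$ and $D$ are invertible. Put $U=PL^{-\top}\tilde U$ and $V^\top=\tilde V^\top R^{-1}S$. Then $U^\top U=V^\top V=I$ and $PQ=UD^{1/2}$. Since $\tilde U^\top L^\top=D\tilde V^\top R^{-1}$, we also have $Q^{-1}S=D^{1/2}V^\top$. Multiplying gives $H_f=UDV^\top$. ∎

The two algorithms of Rabusseau et al. can be written as follows. The first is Lemma 1, and the second approximates its input.

> **Algorithm 1: SVTA from Gram matrices**
>
> *Input:* a minimal WTA $A$ and its Gram matrices.
>
> 1. Use eigendecompositions to factor $G_{\mathfrak C}=LL^\top$ and $G_{\mathfrak T}=RR^\top$.
> 2. Compute an SVD $L^\top R=\tilde UD\tilde V^\top$.
> 3. Return $A^Q$, where $Q=L^{-\top}\tilde UD^{1/2}$.

> **Algorithm 2: Gram matrices**
>
> *Input:* a minimal WTA $A$ and a number of iterations $k$.
>
> 1. Compute $s_k=F^k(0)$, where $F(v)=\mathcal T^\otimes(I,v,v)+\sum_\sigma\omega_\sigma\otimes\omega_\sigma$.
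> 2. Form $E_k=\mathcal T^\otimes(I,I,s_k)+\mathcal T^\otimes(I,s_k,I)$.
> 3. Compute $q_k^\top=(\alpha\otimes\alpha)^\top(I-E_k)^{-1}$.
> 4. Return the matrices with $\mathrm{vec}(\hat G_{\mathfrak T})=s_k$ and $\mathrm{vec}(\hat G_{\mathfrak C})=q_k$.

The analysis of Algorithm 2 rests on one estimate.

**Lemma 2.** *Let $A$ be a minimal WTA whose function satisfies (C). Then $\kappa=1+\sum_{c}\|\Xi(c)\|^2$ is finite. With $\rho=1-1/\kappa\in(0,1)$, we have for every $k\ge0$*
$$r_k:=\sum_{\mathrm{drop}(c)\ge k}\|\Xi(c)\|^2\le\kappa\rho^k.$$

*Proof.* See Appendix A. ∎

We can now state the main theorem. Write $w=\sum_\sigma\|\omega_\sigma\|^2$.

**Theorem 2.** *Let $A$ be a minimal WTA computing a function $f$ that is strongly convergent, or more generally satisfies (C). Let $\kappa$ and $\rho$ be as in Lemma 2.*

1. *Both Gram series converge absolutely, $H_f$ has an SVD, and Algorithm 1 returns an SVTA for $f$.*
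2. *The vector $s=\mathrm{vec}(G_{\mathfrak T})$ is a fixed point of $F$, and for every $k\ge0$*
$$\|G_{\mathfrak T}-\hat G_{\mathfrak T}\|=\|s-F^k(0)\|\le w\kappa\,\rho^k.$$
3. *For every $k\ge0$ the matrix $I-E_k$ is invertible, and*
$$\|G_{\mathfrak C}-\hat G_{\mathfrak C}\|\le2\|\alpha\|^2\|\mathcal T\|^2w\kappa^3\,\rho^k.$$
*With $s$ in place of $s_k$, Algorithm 2 returns $G_{\mathfrak C}$ exactly.*

*Proof.* See Appendix B. ∎

Each step of Algorithm 2 uses a number of arithmetic operations polynomial in $n$ and $|\Sigma|$. If $B$ is the larger of the two constants multiplying $\rho^k$, both errors are at most $\varepsilon$ once $k\ge\kappa\log(B/\varepsilon)$. As in the original theorem, the rate depends on $A$. Together with Section 2.3, the theorem also shows that a function computed by a WTA has an SVTA if and only if it satisfies (C).

## 4 Error of an SVTA Truncation

We now turn to the approximation guarantee, whose proof is independent of Section 3. Let $A$ be an SVTA for $f$ with $n$ states, and let $1\le\hat n<n$. The *truncation* of $A$ keeps the entries of $\alpha$, $\mathcal T$ and $\omega_\sigma$ whose indices are all at most $\hat n$. Let $\hat f$ be the function it computes.

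**Theorem 3.** *The truncation satisfies*
$$\sum_{t\in\mathfrak T}\bigl(f(t)-\hat f(t)\bigr)^2\le\mathfrak s_{\hat n+1}^2+\dots+\mathfrak s_n^2.$$

*Proof.* See Appendix C. ∎

The error estimates of Rabusseau et al. grow exponentially with the size of the tree, whereas Theorem 3 controls all trees at once. Their Theorem 7 follows.

**Corollary 1.** *Let $\varepsilon>0$ and let $M\ge0$ be an integer.*

1. *If $M<\dfrac{\log(\varepsilon/\mathfrak s_{\hat n+1})}{2\log n}$, then $|f(t)-\hat f(t)|<\varepsilon$ for every tree $t$ of size $M$.*
2. *If $M<\dfrac{\log(\varepsilon/\mathfrak s_{\hat n+1})}{\log(4|\Sigma|n^2)}-1$, then $\sum_{\mathrm{size}(t)<M}|f(t)-\hat f(t)|<\varepsilon$.*

*Proof.* See Appendix D. ∎

## 5 Conclusion

In a minimal WTA, square summability of the Hankel columns passes to the context matrices. Because these matrices multiply under composition, their tails decay geometrically. This fact gives both the existence of the SVTA and the convergence rate of the algorithm that computes it. Truncating the SVTA amounts to applying one orthogonal projection at each position of a tree, which gives an error bound independent of tree size.

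## Appendix A. Proof of Lemma 2

By Section 2.2, there are contexts $c_1,\dots,c_n$ and trees $t_1,\dots,t_n$ such that the matrix $P_0$ with rows $\alpha(c_i)^\top$ and the matrix $S_0$ with columns $\omega(t_j)$ are invertible. By (2),
$$\bigl(P_0\,\Xi(c)\,S_0\bigr)(i,j)=H_f(c_i[c],t_j).$$
The map $c\mapsto c_i[c]$ is injective, so (C) makes each of these $n^2$ entries square summable over $c$. Multiplying by the fixed matrices $P_0^{-1}$ and $S_0^{-1}$ shows that $\kappa<\infty$. Also $\kappa>1$, since $\Xi(*)=I$.

Every context of drop at least $k$ has the form $c[c']$ with $\mathrm{drop}(c)=k$. Hence, by (2),
$$r_k\le\sum_{\mathrm{drop}(c)=k}\|\Xi(c)\|^2\sum_{c'\in\mathfrak C}\|\Xi(c')\|^2\le(r_k-r_{k+1})\,\kappa.$$
This rearranges to $r_{k+1}\le\rho\,r_k$. Since $r_0\le\kappa$, the lemma follows. ∎

## Appendix B. Proof of Theorem 2

Cutting at a deepest leaf writes any tree of depth at least $k$ as $c[\sigma]$ with $\mathrm{drop}(c)\ge k$. So (2) and Lemma 2 give
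$$\sum_{\mathrm{depth}(t)\ge k}\|\omega(t)\|^2\le w\,r_k\le w\kappa\rho^k.\tag{3}$$

**Part 1.** The series for $G_{\mathfrak T}$ converges absolutely by (3) with $k=0$. So does the series for $G_{\mathfrak C}$, since $\sum_c\|\alpha(c)\|^2\le\|\alpha\|^2\kappa$. Now apply Lemma 1.

**Part 2.** A tree has depth less than $k+1$ exactly when it is a letter or a pair of trees of depth less than $k$. By (1) and induction from $s_0=0$,
$$s_k=\sum_{\mathrm{depth}(t)<k}\omega(t)\otimes\omega(t).\tag{4}$$
Thus $s-s_k$ is the same sum over the trees of depth at least $k$, and (3) bounds its norm by $w\kappa\rho^k$. Letting $k\to\infty$ in $s_{k+1}=F(s_k)$ gives $s=F(s)$.

**Part 3.** Let $\mathfrak C_k$ be the set of contexts whose side trees all have depth less than $k$. By (1) and (4), $E_k$ is the sum of $\Xi(e)\otimes\Xi(e)$ over the elementary contexts $e\in\mathfrak C_k$. By (2) and unique factorization, $E_k^j$ is then the sum of $\Xi(c)\otimes\Xi(c)$ over the contexts $c\in\mathfrak C_k$ of drop $j$. In particular $\sum_{j\ge0}\|E_k^j\|\le\kappa$. Hence $I-E_k$ has inverse $\sum_{j\ge0}E_k^j$, and
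$$q_k=\sum_{c\in\mathfrak C_k}\alpha(c)\otimes\alpha(c).$$
With $s$ in place of $s_k$, the same computation has no restriction on side trees and gives $\mathrm{vec}(G_{\mathfrak C})$. All the sums involved converge absolutely because $\kappa<\infty$.

Every context outside $\mathfrak C_k$ has the form $c'[e[c'']]$, where $e$ is $(*,t)$ or $(t,*)$ for some tree $t$ of depth at least $k$. In both cases $\|\Xi(e)\|\le\|\mathcal T\|\|\omega(t)\|$. Summing over $c'$, $e$ and $c''$ gives
$$\|G_{\mathfrak C}-\hat G_{\mathfrak C}\|\le\|\alpha\|^2\sum_{c\notin\mathfrak C_k}\|\Xi(c)\|^2\le\|\alpha\|^2\cdot\kappa\cdot\Bigl(2\|\mathcal T\|^2\sum_{\mathrm{depth}(t)\ge k}\|\omega(t)\|^2\Bigr)\cdot\kappa,$$
and (3) finishes the proof. ∎

## Appendix C. Proof of Theorem 3

We express truncation as a product of orthogonal projections of $\ell_2(\mathfrak T)$ and add up their squared errors.

Let $\Pi$ be the $n\times n$ matrix that sets the coordinates beyond $\hat n$ to zero. Then $\hat f(t)$ is the value obtained by running $A$ on $t$ and applying $\Pi$ to the vector computed at every node.

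Let $J$ be the orthogonal projection of $\ell_2(\mathfrak T)$ onto the span of the first $\hat n$ columns of $V$. Since $\omega(t)(i)=\sqrt{\mathfrak s_i}\,V(t,i)$, for every $x\in\mathbb R^n$
$$J\ \text{ sends }\ \bigl(t\mapsto x^\top\omega(t)\bigr)\ \text{ to }\ \bigl(t\mapsto x^\top\Pi\,\omega(t)\bigr).\tag{5}$$
These functions, which include $f$, all lie in $\ell_2(\mathfrak T)$.

A *position* is a finite sequence of left and right steps from the root. Fix a position $p$. As $c$ ranges over the contexts with gap at $p$, the sets $\{c[t]:t\in\mathfrak T\}$ are disjoint copies of $\mathfrak T$, and they cover the trees that have a node at $p$. Let $J_p$ act as $J$ on each copy and as the identity on the remaining coordinates. It is a direct sum of orthogonal projections, hence an orthogonal projection.

On the copy indexed by $c$, the function $f$ is the row $H_f(c,:)=\sum_i\mathfrak s_iU(c,i)V(:,i)^\top$. Each context has exactly one gap position, so
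$$\sum_p\|f-J_pf\|^2=\sum_{c\in\mathfrak C}\sum_{i>\hat n}\mathfrak s_i^2\,U(c,i)^2=\sum_{i>\hat n}\mathfrak s_i^2.\tag{6}$$

List the positions as $p_1,p_2,\dots$ in order of nondecreasing length. Put $f_0=f$ and $f_j=J_{p_j}f_{j-1}$. We claim that $f_j$ is computed by running $A$ with $\Pi$ applied at those of $p_1,\dots,p_j$ that occur in the input tree.

This is clear for $j=0$. Assume it for $j-1$. On trees with no node at $p_j$, nothing changes. Now let $c$ have its gap at $p_j$. No earlier position lies at or below $p_j$, so in the run computing $f_{j-1}(c[t])$ the vector at $p_j$ is $\omega(t)$. The output is a linear function of this vector, with coefficients depending only on $c$. Thus $f_{j-1}(c[t])=x_c^\top\omega(t)$ for some $x_c$, and (5) gives $f_j(c[t])=x_c^\top\Pi\,\omega(t)$. This proves the claim.

The two terms of $f-f_j=(f-J_{p_j}f)+J_{p_j}(f-f_{j-1})$ are orthogonal, so
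$$\|f-f_j\|^2\le\|f-J_{p_j}f\|^2+\|f-f_{j-1}\|^2.$$
By induction and (6), $\|f-f_j\|^2\le\sum_{i>\hat n}\mathfrak s_i^2$ for all $j$. On any finite set of trees, the claim shows that $f_j=\hat f$ for large $j$. Every finite partial sum of $\sum_t(f(t)-\hat f(t))^2$ therefore obeys the stated bound, and so does the whole sum. ∎

## Appendix D. Proof of Corollary 1

Write $\delta=\mathfrak s_{\hat n+1}$. Theorem 3 gives $\|f-\hat f\|\le\sqrt n\,\delta$.

**Part 1.** The hypothesis says that $n^{2M}\delta<\varepsilon$, which settles the case $M\ge1$. If $M=0$, then $t$ is a letter $\sigma$, and
$$|f(\sigma)-\hat f(\sigma)|=\Bigl|\sum_{i>\hat n}\mathfrak s_i\,U(*,i)\,V(\sigma,i)\Bigr|\le\delta<\varepsilon.$$
Here we used Cauchy–Schwarz and the fact that the rows of a matrix with orthonormal columns have norm at most one.

**Part 2.** The hypothesis says that $(4|\Sigma|n^2)^{M+1}\delta<\varepsilon$. The $m$th Catalan number is at most $4^m$, so there are at most $4^m|\Sigma|^{m+1}$ trees of size $m$, and at most $(4|\Sigma|)^M$ of size less than $M$. By Cauchy–Schwarz,
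$$\sum_{\mathrm{size}(t)<M}|f(t)-\hat f(t)|\le(4|\Sigma|)^{M/2}\sqrt n\,\delta<\varepsilon.\qquad∎$$
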